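# Optimal Utility Design with Memory for Multi-Round Best Responses in Resource Allocation Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** For resource allocation games with concave welfare rules, Konda, Chandan, Grimsman and Marden found the best efficiency that load-based utilities guarantee after one round of best responses. It is the value of a linear program and equals $1-C/2$ for curvature $C$, a figure that no finite number of further rounds improves. We extend their characterization to every number of rounds $\kappa$ in a larger design space: the utility of a resource may depend on who has chosen it before, and each agent finally plays one of its $\kappa$ responses, drawn by lottery. For every set of non-decreasing concave rules, under round-robin order and worst-case tie-breaking, the optimal expected efficiency is the value of an explicit infinite linear program. Choosing the best combination of responses in hindsight does not raise this value. For curvature $C$ the value is exactly $1-C\left(\frac{\kappa}{\kappa+1}\right)^{\kappa}$. If agents must play their last response, the same curvature guarantee is attained with one extra round, and two rounds already give $1-15C/32$.

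## I. Introduction

Many multi-agent systems are coordinated by giving each agent a local utility and letting the agents optimize in turn. In resource allocation games, a careful choice of utilities yields good equilibria [3]. For concave welfare rules of curvature at most $C$, every equilibrium can be made to reach a fraction $1-C/e$ of the optimum [4]. Equilibria may take very long to reach, however, so one also needs guarantees after a few rounds.

Konda, Chandan, Grimsman and Marden [1] settled the case of one round. Their main theorem gives the optimal efficiency as the value of a linear program, which is $1-C/2$ for curvature $C$. They also showed that no finite number of rounds exceeds $1-C/2$, and their later work [2] studies the resulting gap to $1-C/e$. These results concern utilities that depend only on the current number of users of a resource, and they are tight for that class.

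Here we let each resource remember the responses that have included it. Agents still respond in round-robin order, and their utilities are still sums over resources. We obtain the following results for non-decreasing concave welfare rules and worst-case tie-breaking.

- Theorem 1 extends the linear program of [1] to every number of rounds $\kappa$, when each agent finally plays one of its responses by lottery. The program gives the exact optimum over all designs with memory. No other way of combining the responses has a better guarantee.
- Theorem 2 solves the program for curvature $C$. The value is $1-C(\kappa/(\kappa+1))^\kappa$, which increases from $1-C/2$ to $1-C/e$. It also solves the program for each $b$-covering rule.
- Theorem 3 treats deterministic designs in which the last response is played. For $C>0$ they beat $1-C/2$ at every $\kappa\ge2$, and we determine their optimal efficiency up to $O(\kappa^{-2})$.
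- Theorem 4 shows that, for every set of rules, the optimal efficiency tends to the Poisson concavity ratio, with error $O(\kappa^{-1/2})$.

Several ingredients have precedents. Adding state to escape limits of utility design was proposed in [5]. Building a mixed strategy in small steps and then rounding it is the idea of continuous greedy [6]. Its tabular and distributed forms [7]–[9] approach $1-1/e$ as the number of steps grows. The design in Theorem 2(a) is a sequential version of that method, with curvature handled as in [10], [11], and we do not claim it as a new algorithmic idea. The ratio $1-(\kappa/(\kappa+1))^\kappa$ is also achieved in $\kappa$ passes under a cardinality constraint [12]. The one-round program is a discrete relative of those for online matching with concave returns [13], and limiting cases of Theorem 2(b) give constants known from [14]–[16]. Our contribution is exact optimality for every number of rounds and every set of concave rules. It rests on a game construction that defeats all designs with memory at once, and on a matching construction of optimal utilities.

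## II. Model

A resource allocation game has agents $1,\dots,n$, a finite resource set $\mathcal R$, and an action set $\mathcal A_i\subseteq2^{\mathcal R}$ for each agent. A joint action $a$ has welfare
$$\mathrm W(a)=\sum_{r\in\mathcal R}w_r(|a|_r),$$
where $|a|_r$ is the number of agents whose action contains $r$. We fix a maximizer $a^{\rm opt}$ and assume $\mathrm W(a^{\rm opt})>0$. Each welfare rule $w_r$ belongs to a non-empty set $\mathcal W$ known to the designer. We write $\mathbb N=\{0,1,\dots\}$ and $\Delta f(j)=f(j+1)-f(j)$.

**Definition 1 (Submodularity and curvature).** A rule $w:\mathbb N\to\mathbb R$ is *submodular* if $w(0)=0$, $w(1)>0$, and $\Delta w$ is non-negative and non-increasing. Its *curvature* is $1-\lim_j\Delta w(j)/w(1)$. For $C\in[0,1]$, the set of submodular rules of curvature at most $C$ is denoted $\mathcal W_C$.

A $\kappa$-round walk has steps $(t,i)$ in lexicographic order, where $t\le\kappa$ is the round and $i\le n$ is the agent. At step $(t,i)$, each resource $r$ offers a utility $u_r^{t,i}\ge0$, and agent $i$ announces a best response
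$$a_i^t\in\arg\max_{a\in\mathcal A_i}\sum_{r\in a}u_r^{t,i}.$$
A *run* is any sequence of responses that can arise in this way. The *record* of $r$ at a given step is the set of earlier steps whose response contained $r$.

**Definition 2 (Design with memory).** For a given $\kappa$, a design with memory specifies $u_r^{t,i}$ as a function of $w_r$, $n$, $t$, $i$ and the record of $r$.

The designs of [1] are the special case $u_r^{t,i}=u_r(1+j)$, where $u_r$ depends only on $w_r$ and $j$ counts the other agents whose latest response contains $r$. We call them *memoryless*.

After the walk, each agent plays one of its $\kappa$ responses. We consider three ways of choosing it.

1. *Last.* Agent $i$ plays $a_i^\kappa$, as in [1].
2. *Lottery.* The designer fixes a probability measure $\pi$ on the simplex $\mathcal S=\{\rho\in\mathbb R_{\ge0}^\kappa:\sum_t\rho_t=1\}$. After the walk, one vector $\rho\sim\pi$ is drawn publicly. Each agent then independently plays its round-$t$ response with probability $\rho_t$. The *uniform lottery* always has $\rho_t=1/\kappa$.
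3. *Best.* A planner picks the best of the $\kappa^n$ combinations in hindsight.

The efficiency of a design is the infimum, over all games with rules in $\mathcal W$ and all runs, of the expected welfare divided by $\mathrm W(a^{\rm opt})$. Taking the supremum over designs with memory, and over $\pi$ in the second case, defines $\mathrm{Eff}^{\rm last}$, $\mathrm{Eff}^{\rm lot}$ and $\mathrm{Eff}^{\rm best}$. If $\mathrm{Eff}^*$ is the memoryless optimum of [1], then
$$\mathrm{Eff}^*(\mathcal W;\kappa)\le\mathrm{Eff}^{\rm last}(\mathcal W;\kappa)\le\mathrm{Eff}^{\rm lot}(\mathcal W;\kappa)\le\mathrm{Eff}^{\rm best}(\mathcal W;\kappa).$$

## III. Multiple Round Guarantees

Although a record can be long, an optimal design needs very little of it.

**Definition 3 (Counting design).** A counting design consists of functions $u_t^w:\mathbb N^t\to\mathbb R_{\ge0}$, for $w\in\mathcal W$ and $t\le\kappa$, that are non-increasing in their last argument. At step $(t,i)$, resource $r$ offers $u_t^{w_r}(y_1,\dots,y_{t-1},j)$. Here $y_s$ is the number of agents that chose $r$ in round $s$, and $j$ is the number that have chosen it so far in round $t$.

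For $y\in\mathbb N^\kappa$, write $y_{<t}$ and $y_{\le t}$ for its initial segments. With independent binomial variables, define
$$w_\rho(y)=\mathbb E\,w\Big(\sum_{t=1}^\kappa\mathrm{Bin}(y_t,\rho_t)\Big),\qquad w_\pi(y)=\int_{\mathcal S}w_\rho(y)\,d\pi(\rho).$$

**Theorem 1.** *Let $\mathcal W$ be any set of submodular rules and let $\kappa\ge1$. Then $\mathrm{Eff}^{\rm lot}(\mathcal W;\kappa)=\mathrm{Eff}^{\rm best}(\mathcal W;\kappa)$. Both equal the maximum of $\alpha$, over all lotteries $\pi$ and counting designs $u$, subject to*
$$w_\pi(y)\ \ge\ \alpha\,w(z)+\sum_{t=1}^{\kappa}\Big[\sum_{j=0}^{y_t-1}u_t^w(y_{<t},j)-z\,u_t^w(y_{\le t})\Big]\tag{1}$$
*for all $w\in\mathcal W$, $y\in\mathbb N^\kappa$ and $z\in\mathbb N$. The maximum is attained, and any maximizer $(u,\pi)$ achieves this efficiency.*

The constraints are linear in $(\alpha,\pi,u)$. For $\kappa=1$ the lottery is trivial and counting designs are memoryless. Setting $\beta=1/\alpha$ and $u(j+1)=u_1^w(j)/\alpha$ then turns (1) into
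$$\beta w(y)\ge\sum_{j=1}^yu(j)-z\,u(y+1)+w(z),$$
which is the constraint in [1, Theorem 1]. Thus Theorem 1 recovers the one-round optimum of [1], and shows that it cannot be raised by using the identities of the agents.

Like the program in [1], ours is infinite. It can be solved in closed form for the curvature class and for the $b$-covering rules
$$w^{b,C}(j)=(1-C)j+C\min\{j,b\},\qquad b\in\{1,2,\dots\}.$$

**Theorem 2.** *Let $C\in[0,1]$ and $\kappa\ge1$.*

*(a) The optimal efficiency for curvature at most $C$ is*
$$\mathrm{Eff}^{\rm lot}(\mathcal W_C;\kappa)=1-C\Big(\frac{\kappa}{\kappa+1}\Big)^{\kappa}.\tag{2}$$
*It is attained by the uniform lottery and the following design. Put $c=(1-C)w(1)$ and $g(j)=w(j)-cj$. In round $t$, a resource with rule $w$ that has been chosen $x$ times in total offers*
$$f_t(x)=\frac1\kappa\Big[c+\Big(\frac{\kappa}{\kappa+1}\Big)^{\kappa+1-t}\,\mathbb E\,\Delta g\big(\mathrm{Bin}(x,1/\kappa)\big)\Big].\tag{3}$$

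*(b) For every integer $b\ge1$, the uniform lottery is optimal for $\{w^{b,C}\}$, and*
$$\mathrm{Eff}^{\rm lot}(\{w^{b,C}\};\kappa)=1-C\binom{\kappa+b}{b}\frac{\kappa^\kappa\,b^b}{(\kappa+b)^{\kappa+b}}.\tag{4}$$

At $\kappa=1$, Eq. (2) is the value $1-C/2$ of [1, Theorem 2]. For $C>0$ it is strictly increasing in $\kappa$, whereas $\mathrm{Eff}^*(\mathcal W_C;\kappa)\le1-C/2$ for all $\kappa$ [1, Theorem 3].

The loss in Eq. (4) is symmetric in $\kappa$ and $b$. For $C=1$, the case $\kappa=1$ gives the $b$-matching ratio $1-(b/(b+1))^b$ of [14]. Letting $b\to\infty$ gives the multi-pass matching ratio $1-e^{-\kappa}\kappa^\kappa/\kappa!$ of [15]. Letting $\kappa\to\infty$ gives the multi-coverage ratio $1-e^{-b}b^b/b!$ of [16].

## IV. Guarantees Without a Lottery

We next require the agents to play their last responses. The utilities are deterministic, and memory is the only change from the process in [1].

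**Theorem 3.** *For $C\in[0,1]$ and $\kappa\ge2$,*
$$1-C\Big(\frac{\kappa-1}{\kappa}\Big)^{\kappa-1}\le\mathrm{Eff}^{\rm last}(\mathcal W_C;\kappa)\le1-C\Big(\frac{\kappa}{\kappa+1}\Big)^{\kappa}.\tag{5}$$
*In particular, $\mathrm{Eff}^{\rm last}(\mathcal W_C;\kappa)=1-\frac Ce\big(1+\frac1{2\kappa}\big)+O(\kappa^{-2})$. For two rounds,*
$$\mathrm{Eff}^{\rm last}(\mathcal W_C;2)\ge1-\tfrac{15}{32}C.\tag{6}$$

For $C>0$, the memoryless bound $1-C/2$ is therefore exceeded by Eq. (6) at $\kappa=2$ and by Eq. (5) at every $\kappa\ge3$. We do not determine $\mathrm{Eff}^{\rm last}$ exactly for $\kappa\ge2$.

## V. Short and Long Term Performance

The *Poisson concavity ratio* of $\mathcal W$ is
$$\gamma(\mathcal W)=\inf_{w\in\mathcal W}\ \inf_{z\in\{1,2,\dots\}}\frac{\mathbb E\,w(\mathrm{Poi}(z))}{w(z)}.$$
For a single rule, Barman, Fawzi and Fermé [17] attain this ratio under any matroid constraint by rounding a centralized linear program. They also prove that, for sublinear rules, exceeding it by a constant under a cardinality constraint is NP-hard. Designs with memory approach it at a rate independent of the game and the rules.

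**Theorem 4.** *For every set $\mathcal W$ of submodular rules and every $\kappa\ge1$,*
$$\Big(1-\frac1{\sqrt{2\kappa}}\Big)\gamma(\mathcal W)\le\mathrm{Eff}^{\rm lot}(\mathcal W;\kappa)\le\gamma(\mathcal W).$$
*The same bounds hold for $\mathrm{Eff}^{\rm last}(\mathcal W;\kappa+1)$.*

The order $\kappa^{-1/2}$ is optimal for a bound that is uniform over $\mathcal W$. Indeed, as $b\to\infty$, the ratio $\gamma(\{w^{b,1}\})$ tends to $1$, while the loss in Eq. (4) tends to $e^{-\kappa}\kappa^\kappa/\kappa!\sim(2\pi\kappa)^{-1/2}$.

## VI. Illustrative Example

Consider three sites $P,Q,R$ of values $10,11,1$, each earning its value if at least one sensor watches it. Sensor 1 can watch $P$ or $Q$, and sensor 2 can watch $Q$ or $R$. The optimum is $21$. The one-round optimal design of [1] gives no utility for a site that is already watched. It leads to $(Q,R)$, of welfare $12$, and further rounds change nothing.

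With $\kappa=2$ and $C=1$, design (3) makes each offer proportional to the value of the site, halved for every earlier choice of it. The responses are $(Q,Q)$ in the first round and $(P,Q)$ in the second. The uniform lottery has expected welfare $16$. Replacing the lottery by the extra round of Lemma 6 gives $(P,Q)$, which is optimal.

The table lists the worst-case guarantees for $C=1$, truncated to three decimals.

| $\kappa$ | 1 | 2 | 3 | 5 | 10 | limit |
|---|---|---|---|---|---|---|
| Memoryless, upper bound [1] | .500 | .500 | .500 | .500 | .500 | .500 |
| Memory, last response, lower bound | .500 | .531 | .555 | .590 | .612 | .632 |
| Memory, lottery, exact | .500 | .555 | .578 | .598 | .614 | .632 |

## VII. Conclusion

The one-round program of [1] is the first member of a family that gives the exact value of each further round, once resources keep a record and the final action is drawn by lottery. Counting past choices is enough, and hindsight adds nothing in the worst case. It remains open to find the exact last-response value, and to decide whether changing the order of the agents between rounds can help.

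## Appendix

The proofs are arranged as follows.

- (A) Every feasible point of (1) yields a guarantee.
- (B) Every "balanced" probability law yields a game that is hard for all designs.
- (C) These two bounds meet, which proves Theorem 1.
- (D)–(F) Theorems 2, 3 and 4 are proved in turn.

*Notation and basic facts.* Let $g:\mathbb N\to\mathbb R$ be non-decreasing and concave. For $j,z\in\mathbb N$,
$$g(z)\le g(j+z)\le g(j)+z\,\Delta g(j).\tag{7}$$
Hence, for an $\mathbb N$-valued variable $X$ with mean $p\le1$, we have $\mathbb E\,g(j+X)\le g(j)+p\Delta g(j)=\mathbb E\,g(j+\mathrm{Ber}(p))$. Replacing one variable at a time shows that, for independent such variables $X_l$ with means $p_l\le1$,
$$\mathbb E\,g\Big(\sum_lX_l\Big)\le\mathbb E\,g\Big(\sum_l\mathrm{Ber}(p_l)\Big),\tag{8}$$
where the Bernoulli variables are independent.

The function $F(x)=\mathbb E\,g(\mathrm{Bin}(x,s))$ satisfies $\Delta F(x)=s\,\mathbb E\,\Delta g(\mathrm{Bin}(x,s))$. It is therefore non-decreasing and concave, and (7) gives
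$$z\,\Delta F(x)\ge s\,\big(g(z)-F(x)\big).\tag{9}$$
For the same reason, $w_\pi$ is non-decreasing and concave in each coordinate.

### A. Guarantees of Counting Designs

**Lemma 1.** *If $(\alpha,\pi,u)$ satisfies (1), then the design $u$ with the lottery $\pi$ has efficiency at least $\alpha$.*

*Proof.* Fix a game and a run. Let $y^r_t$ be the number of agents that choose $r$ in round $t$, and let $z^r=|a^{\rm opt}|_r$. Since $u_t^{w_r}$ is non-increasing in its last argument, every offer of $r$ in round $t$ is at least $u_t^{w_r}(y^r_{\le t})$. Each agent weakly prefers $a_i^t$ to $a_i^{\rm opt}$. Summing over the agents gives
$$\sum_r\sum_{j<y_t^r}u_t^{w_r}(y^r_{<t},j)\ge\sum_rz^r\,u_t^{w_r}(y^r_{\le t})\qquad\text{for every }t.$$
Summing (1) over the resources therefore gives $\sum_r(w_r)_\pi(y^r)\ge\alpha\,\mathrm W(a^{\rm opt})$.

Given $\rho$, the agents use $r$ independently, agent $i$ with probability $p_i=\sum_{t:\,r\in a_i^t}\rho_t$. Apply (8) with $X_i$ a sum of independent variables $\mathrm{Ber}(\rho_t)$, one for each $t$ with $r\in a_i^t$. This shows that the expected welfare of $r$ is at least $(w_r)_\rho(y^r)$. Integrating over $\pi$ finishes the proof. ∎

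### B. A Game Construction

For $m\ge0$, call a finitely supported probability law of $(Y_1,\dots,Y_m,Z)\in\mathbb N^{m+1}$ *balanced* if
$$\mathbb E\big[Z\,\mathbf 1\{Y_{<t}=y,\,Y_t=j\}\big]=\mathbb P(Y_{<t}=y,\,Y_t>j)\tag{10}$$
for all $1\le t\le m$, $y\in\mathbb N^{t-1}$ and $j\in\mathbb N$. Let $\mathcal B_m$ be the set of these laws. It contains the point mass at zero, and $\mathcal B_0$ consists of all finitely supported laws of $Z$.

A *balanced mixture* is a finitely supported law of $(w,Y,Z)$, with $w\in\mathcal W$, under which the conditional law of $(Y,Z)$ given $w$ lies in $\mathcal B_\kappa$. Balanced mixtures are defined by linear equations, so they form a convex set.

Write $Y_{\kappa+1}=Z$. Summing (10) over $j$ shows that $Y_s$ and $Z$ have the same conditional mean given $(w,Y_{<s})$. Consequently, for $t<s\le\kappa+1$ and $w'\in\mathcal W$,
$$\mathbb E\big[Y_s\,\mathbf 1\{w=w',\,Y_{\le t}=(y,j)\}\big]=\mathbb P(w=w',\,Y_{<t}=y,\,Y_t>j).\tag{11}$$

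**Lemma 2.** *Every balanced mixture satisfies*
$$\mathrm{Eff}^{\rm best}(\mathcal W;\kappa)\cdot\mathbb E\,w(Z)\le\max_{\rho\in\mathcal S}\mathbb E\,w_\rho(Y).$$

*Proof.* We may assume $\mathbb E\,w(Z)>0$. The balanced mixtures supported on a given finite set form a rational polytope, and both sides are continuous on it. So we may also assume that all probabilities are rational. Let $L$ bound $Y_1+\dots+Y_{\kappa+1}$ on the support, and fix integers $M>L$ and $D\ge1$.

*Step 1: a random sequence of agents.* The agents are the strings in $\{0,\dots,M-1\}^{D+L}$, in lexicographic order. Independently of $(w,Y,Z)$, draw $d$ uniformly from $\{0,\dots,D-1\}$ and a uniform string $v_0$ of length $d$. For $l=1,\dots,L$:

- draw $i_l$ uniformly among the agents with prefix $v_{l-1}$;
- let $e_l$ be the digit of $i_l$ that follows this prefix;
- let $v_l$ be $v_{l-1}$ followed by the digit $e_l+1\bmod M$.

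Let $T$ be the first $l$ with $e_l=M-1$, with $T=L$ if there is none. Let $\mathcal F_q$ be generated by $v_0,i_1,\dots,i_q$. The digits $e_l$ are independent and uniform, and the following properties hold.

(i) We have $i_1<\dots<i_T$ and $\mathbb P(T<L)\le L/M$.

(ii) For $q<l\le L$, the event $\{T>q\}$ lies in $\mathcal F_q$, and given $\mathcal F_q$ the agent $i_l$ is uniform among those with prefix $v_q$.

*Step 2: the game.* Give level $1$ to the first $Y_1$ indices $l$, level $2$ to the next $Y_2$, and so on up to level $\kappa+1$. Let $K$ be a common denominator of the probabilities of all outcomes of $(w,Y,Z,v_0,i_1,\dots,i_L)$. For an outcome of probability $p$, create $Kp$ resources with rule $w$.

Agent $i$ has the actions $B_i^1,\dots,B_i^{\kappa+1}$. A resource lies in $B_i^t$ exactly when $i=i_l$ for some index $l\le T$ of level $t$. By (i), the joint action $(B_i^{\kappa+1})_i$ shows that
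$$\mathrm W(a^{\rm opt})\ge K(1-L/M)\,\mathbb E\,w(Z).\tag{12}$$

*Step 3: every design has a run with $a_i^t\in\{B_i^1,\dots,B_i^t\}$ at all steps.* Suppose this holds before step $(t,i)$. Define the *type* of a resource $r$ to be its rule together with the set of steps $(t',i')$ before $(t,i)$ for which $r\in B_{i'}^{t'}$. By the induction hypothesis, the type determines the record, and hence the offer $u_r^{t,i}\ge0$. It suffices to show that, for each $s>t$, the action $B_i^t$ contains at least as many resources of each type as $B_i^s$. Then some best response lies among $B_i^1,\dots,B_i^t$.

Consider a type that occurs in $B_i^s$. For a resource in $B_i^s$, all indices of level at most $t$ are below $T$ and belong to agents before $i$. The type is thus described by a rule $w'$, a value $Y_{\le t}=(y,j)$, and a value $(i_1,\dots,i_q)=\mathbf i$, where $q=y_1+\dots+y_{t-1}+j<L$. Put
$$p=\mathbb P\big((i_1,\dots,i_q)=\mathbf i,\ i_{q+1}=i,\ T>q\big).$$
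By (ii), for every $l>q$,
$$\mathbb P\big((i_1,\dots,i_q)=\mathbf i,\ i_l=i,\ T\ge l\big)\le p.$$
Sum over the indices $l$ of level $s$ and use independence. The number of resources of this type in $B_i^s$ is at most
$$Kp\;\mathbb E\big[Y_s\,\mathbf 1\{w=w',\,Y_{\le t}=(y,j)\}\big].$$

Now take any outcome with $w=w'$, $Y_{<t}=y$, $Y_t>j$, $(i_1,\dots,i_q)=\mathbf i$, $i_{q+1}=i$ and $T>q$. Its resources lie in $B_i^t$. They have the same type, because indices from $q+1$ to $T$ belong to agents $i'\ge i$ and have no level below $t$. There are $Kp\,\mathbb P(w=w',Y_{<t}=y,Y_t>j)$ such resources. Eq. (11) completes the induction.

*Step 4: every combination of these responses is poor.* Any combination has the form $(B_i^{\sigma(i)})_i$ with $\sigma(i)\in\{1,\dots,\kappa\}$. The load of a resource is at most the number of indices $l$ whose level equals $\sigma(i_l)$. We show that the values $\sigma(i_l)$ are close to a mixture of i.i.d. sequences. The device of choosing a random scale $d$ is familiar from [18].

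For a string $v$, let $\rho(v)\in\mathcal S$ list the frequencies of the values of $\sigma$ among the agents with prefix $v$. Let $R_m$ be $\rho(\cdot)$ evaluated at the first $m$ digits of a uniform agent. Then $(R_m)$ is a martingale in $\mathcal S$, so $\sum_m\mathbb E\|R_{m+1}-R_m\|_2^2\le1$. Given $d$, the pair $(\rho(v_0),\rho(v_q))$ has the law of $(R_d,R_{d+q})$. Orthogonality of the increments gives, for $q\le L$,
$$\mathbb E\|\rho(v_q)-\rho(v_0)\|_2^2=\frac1D\sum_{d=0}^{D-1}\sum_{m=d}^{d+q-1}\mathbb E\|R_{m+1}-R_m\|_2^2\le\frac LD.$$

Given $\mathcal F_{l-1}$, the value $\sigma(i_l)$ has law $\rho(v_{l-1})$. Using a maximal coupling at each $l$, construct $\sigma_1,\dots,\sigma_L$ that are i.i.d. with law $\rho(v_0)$ given $v_0$, are independent of $(w,Y,Z)$, and satisfy
$$\mathbb P\big(\sigma_l\ne\sigma(i_l)\big)\le\mathbb E\|\rho(v_{l-1})-\rho(v_0)\|_1\le\sqrt{\kappa L/D}.$$
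Given $(w,Y,v_0)$, the number of indices $l$ whose level equals $\sigma_l$ has the law of $\sum_t\mathrm{Bin}(Y_t,\rho_t(v_0))$. Since $v_0$ is independent of $(w,Y)$, the welfare of the combination is at most
$$K\Big(\max_{\rho\in\mathcal S}\mathbb E\,w_\rho(Y)+L\sqrt{\kappa L/D}\;\mathbb E\,w(L)\Big).$$
Divide by (12) and let $M,D\to\infty$. ∎

*Remark.* The game does not depend on the design. Step 3 uses only that offers are non-negative, and equal for resources with the same rule and record. Under that condition, the bound also covers randomized offers and offers computed from the responses at all resources.

### C. Proof of Theorem 1

The next lemma builds utilities from optimal values over balanced laws. Monotonicity of the utilities comes from the concavity of an infimum.

**Lemma 3.** *Fix $w$, $\pi$ and $\alpha$. Suppose that $\mathbb E[w_\pi(Y)-\alpha w(Z)]\ge0$ for every law in $\mathcal B_\kappa$. Then there are functions $u_t:\mathbb N^t\to\mathbb R_{\ge0}$, non-increasing in their last argument, that satisfy (1) for this $w$.*

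*Proof.* We first record a way to combine balanced laws. Let $\nu\in\mathcal B_{m-1}$ and $\mu\in\mathcal B_m$, and put $\bar z=\mathbb E_\nu Z$. With probability $1/(1+\bar z)$, draw from $\nu$ and insert a new first coordinate equal to $0$. Otherwise, draw from $\mu$ and increase the first coordinate by $1$. The resulting law lies in $\mathcal B_m$. Indeed, both sides of (10) equal $\bar z/(1+\bar z)$ for $t=1$ and $j=0$, and every other case of (10) is inherited from $\nu$ or $\mu$.

For $0\le t\le\kappa$, $y\in\mathbb N^t$ and $p\ge0$, define
$$V_t(y,p)=\inf_{\nu\in\mathcal B_{\kappa-t}}\mathbb E_\nu\big[w_\pi(y,Y)-\alpha w(Z)+pZ\big].$$
We construct $u_1,u_2,\dots$ in turn so that, for all $y\in\mathbb N^t$,
$$V_t\Big(y,\ \sum_{s\le t}u_s(y_{\le s})\Big)\ge\sum_{s\le t}\sum_{j<y_s}u_s(y_{<s},j).\tag{13}$$
For $t=0$ this is the hypothesis. Suppose it holds for $t-1$. Fix $y\in\mathbb N^{t-1}$, put $p=\sum_{s<t}u_s(y_{\le s})$, and let
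$$\Psi(j)=\inf_{\mu\in\mathcal B_{\kappa-t+1}}\mathbb E_\mu\big[w_\pi(y,\,j+Y_1,\,Y_2,\dots)-\alpha w(Z)+pZ\big].$$
The function $\Psi$ is an infimum of non-decreasing concave functions of $j$, and $\Psi(0)=V_{t-1}(y,p)\ge0$. Hence $\Psi$ is finite, non-decreasing and concave. Define $u_t(y,j)=\Delta\Psi(j)$, which is non-negative and non-increasing in $j$.

Take $\nu\in\mathcal B_{\kappa-t}$ and put $\bar z=\mathbb E_\nu Z$. Combine $\nu$ with an arbitrary $\mu\in\mathcal B_{\kappa-t+1}$ as above, and take the infimum over $\mu$. This gives
$$(1+\bar z)\Psi(j)\le\mathbb E_\nu\big[w_\pi(y,j,Y)-\alpha w(Z)+pZ\big]+\bar z\,\Psi(j+1).$$
Rearranging,
$$\Psi(j)\le\mathbb E_\nu\big[w_\pi(y,j,Y)-\alpha w(Z)+(p+u_t(y,j))Z\big].$$
Taking the infimum over $\nu$ yields
$$V_t\big((y,j),\,p+u_t(y,j)\big)\ge\Psi(j)=V_{t-1}(y,p)+\sum_{l<j}u_t(y,l),$$
which proves (13) for $t$.

Finally, $V_\kappa(y,p)\le w_\pi(y)-\alpha w(z)+pz$ for every $z\in\mathbb N$. So (13) at $t=\kappa$ implies (1). ∎

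To prove the theorem, let $\alpha^\circ=\mathrm{Eff}^{\rm best}(\mathcal W;\kappa)$. Each balanced mixture $\mu$ defines a continuous function on $\mathcal S$ by
$$h_\mu(\rho)=\mathbb E_\mu\big[w_\rho(Y)-\alpha^\circ w(Z)\big].$$
These functions form a convex set. By Lemma 2, this set is disjoint from the open convex cone of strictly negative continuous functions on $\mathcal S$.

The Hahn–Banach theorem gives a non-zero continuous linear functional that is non-positive on the cone and non-negative on every $h_\mu$. Such a functional is positive. By the Riesz representation theorem, after scaling it is integration against a probability measure $\pi$.

Thus the hypothesis of Lemma 3 holds with $\pi$ and $\alpha^\circ$ for every $w\in\mathcal W$, and $\alpha^\circ$ is feasible in (1). By Lemma 1, every feasible $\alpha$ satisfies $\alpha\le\mathrm{Eff}^{\rm lot}(\mathcal W;\kappa)\le\alpha^\circ$. The theorem follows. ∎

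### D. Proof of Theorem 2

A geometric variable $Y$ with mean $m$ has $\mathbb P(Y=j)=m^j/(1+m)^{j+1}$ for $j\in\mathbb N$. Let $N_{\kappa,z}$ be a sum of $\kappa$ independent geometric variables with mean $z/\kappa$.

**Lemma 4.** *For every $w\in\mathcal W$ and every integer $z\ge1$,*
$$\mathrm{Eff}^{\rm lot}(\mathcal W;\kappa)\,w(z)\le\mathbb E\,w(N_{\kappa,z})\le\mathbb E\,w(\mathrm{Poi}(z)).$$

*Proof.* Take an optimal solution $(\alpha,\pi,u)$ of (1). Let $Y_1,\dots,Y_\kappa$ be independent geometric variables with mean $z$, so that $\mathbb P(Y_t>j)=z\,\mathbb P(Y_t=j)$. For fixed $y_{<t}$, the function $u_t^w(y_{<t},\cdot)$ is bounded. The $t$-th bracket in (1) therefore has mean zero when $y_t=Y_t$. Averaging (1) over $Y_\kappa$, then over $Y_{\kappa-1}$, and so on, gives $\alpha w(z)\le\mathbb E\,w_\pi(Y)$.

The variable $Y_t$ is Poisson with random mean $zE_t$, where the $E_t$ are independent standard exponentials. By Poisson thinning,
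$$\mathbb E\,w_\rho(Y)=\mathbb E\,\hat w\Big(z\sum_t\rho_tE_t\Big),\qquad\text{where }\hat w(\lambda)=\mathbb E\,w(\mathrm{Poi}(\lambda)).$$
The function $\hat w$ is concave because $\hat w''(\lambda)=\mathbb E\,\Delta\Delta w(\mathrm{Poi}(\lambda))\le0$. So $\mathbb E\,w_\rho(Y)$ is concave and symmetric in $\rho$. It is largest at the uniform vector, where it equals $\mathbb E\,w(N_{\kappa,z})$. Jensen's inequality bounds this by $\hat w(z)$. ∎

For the lower bounds, write $x_t=y_1+\dots+y_t$ with $x_0=0$. We use designs of the form $u_t(y_{\le t})=f_t(x_t)$, with each $f_t$ non-negative and non-increasing. The sum of the brackets in (1) is then
$$\Lambda_f=\sum_{t=1}^\kappa\Big[\sum_{x=x_{t-1}}^{x_t-1}f_t(x)-zf_t(x_t)\Big].$$
This is linear in $f$, and the constant choice $f_t=1/\kappa$ gives $\Lambda_f=x_\kappa/\kappa-z$. Under the uniform lottery, $w_\pi(y)=\mathbb E\,w(\mathrm{Bin}(x_\kappa,1/\kappa))$.

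**Lemma 5.** *Let $F:\mathbb N\to\mathbb R$ be non-decreasing and concave with $F(0)=0$. Let $b\ge1$, let $Y_1,\dots,Y_\kappa$ be independent geometric variables with mean $b$, and put $\theta=\mathbb E\,F(Y_1+\dots+Y_\kappa)/b$. There are non-increasing functions $f_t:\mathbb N\to[0,F(1)]$ such that, for all $y$ and $z$,*
$$F(x_\kappa)\ge\theta\min\{z,b\}+\Lambda_f.$$

*Proof.* Let $\Psi_t(x)=\mathbb E\,F(x+Y_t+\dots+Y_\kappa)$, let $\Psi_{\kappa+1}=F$, and put $f_t=\Delta\Psi_t$. These functions are non-increasing and take values in $[0,F(1)]$. Conditioning on whether $Y_t=0$ gives
$$(1+b)\Psi_t(x)=\Psi_{t+1}(x)+b\,\Psi_t(x+1),$$
that is, $\Psi_t=\Psi_{t+1}+bf_t$. Put $p=\sum_tf_t(x_t)$. Telescoping gives
$$\Lambda_f=F(x_\kappa)-\theta b+(b-z)p,\qquad0\le p\le\sum_tf_t(0)=\theta.$$
If $z\ge b$, the claim follows from $p\ge0$. If $z<b$, it follows from $p\le\theta$. ∎

*Part (b).* Let $\ell=\mathbb E(b-N_{\kappa,b})^+/b$. Lemma 4 with $z=b$ gives the upper bound $1-C\ell$.

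For the lower bound, apply Lemma 5 to $F(x)=\mathbb E\min\{\mathrm{Bin}(x,1/\kappa),b\}$. By thinning, $\theta=1-\ell$. With the uniform lottery and the design $\tilde f_t=(1-C)/\kappa+Cf_t$, the rule $w=w^{b,C}$ satisfies
$$w_\pi(y)\ge(1-C)z+C(1-\ell)\min\{z,b\}+\Lambda_{\tilde f}\ge(1-C\ell)\,w(z)+\Lambda_{\tilde f}.$$
The last step uses $\min\{z,b\}\le w(z)$. Hence $1-C\ell$ is feasible.

It remains to compute $\ell$. With $q=b/(\kappa+b)$, the law of $N_{\kappa,b}$ is $P(j)=\binom{j+\kappa-1}{j}(1-q)^\kappa q^j$. It satisfies
$$(j+1)P(j+1)-jP(j)=(1-q)(b-j)P(j).$$
Summing over $j<b$ gives $\ell=P(b)/(1-q)=\binom{\kappa+b}{b}(1-q)^\kappa q^b$, which proves (4).

*Part (a).* The upper bound follows from (b) with $b=1$, since $w^{1,C}\in\mathcal W_C$.

For the lower bound, let $w\in\mathcal W_C$. The function $g(j)=w(j)-cj$ is non-decreasing and concave. Since $w(z)\le zw(1)$,
$$g(z)\le Cw(z).\tag{14}$$
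Let $F(x)=\mathbb E\,g(\mathrm{Bin}(x,1/\kappa))$ and $\eta_t=(\kappa/(\kappa+1))^{\kappa+1-t}$. Then design (3) is $f_t=c/\kappa+\eta_t\Delta F$. We have $\eta_{t+1}=(1+1/\kappa)\eta_t$ and $\eta_{\kappa+1}=1$, so $\sum_{t\le\kappa}\eta_t/\kappa=1-\eta_1$. By (9),
$$\begin{aligned}\Lambda_f&\le c\Big(\frac{x_\kappa}\kappa-z\Big)+\sum_{t=1}^\kappa\Big[\eta_{t+1}F(x_t)-\eta_tF(x_{t-1})-\frac{\eta_t}\kappa g(z)\Big]\\&=w_\pi(y)-cz-(1-\eta_1)g(z)\\&\le w_\pi(y)-(1-\eta_1C)\,w(z).\end{aligned}$$
The last step uses (14). Thus $1-\eta_1C$ is feasible in (1), which proves (2). ∎

### E. Proof of Theorem 3

A lottery with a fixed $\rho$ can be replaced by one more round, using the method of conditional expectations.

**Lemma 6.** *If a $\kappa$-round design has efficiency $\alpha$ under a lottery concentrated at one vector $\rho$, then $\mathrm{Eff}^{\rm last}(\mathcal W;\kappa+1)\ge\alpha$.*

*Proof.* Run the design for $\kappa$ rounds. At step $(\kappa+1,i)$, let resource $r$ offer
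$$\mathbb E\,\Delta w_r\Big(j+\sum_{l>i}X_l\Big).$$
Here $j$ counts the agents that have already chosen $r$ in round $\kappa+1$, and the $X_l$ are independent Bernoulli variables with means $\sum_{t\le\kappa:\,r\in a_l^t}\rho_t$. This offer is determined by $w_r$ and the record of $r$.

Let $\Phi_i$ be the expected welfare when agents $1,\dots,i$ play their last responses and the others play the lottery. Up to an additive constant, the utility of an action of agent $i$ equals the value of $\Phi_i$ that results from choosing it. A best response is at least as good as the average under the lottery, so $\Phi_i\ge\Phi_{i-1}$. Hence $\Phi_n\ge\Phi_0\ge\alpha\,\mathrm W(a^{\rm opt})$. ∎

Theorem 2(a) and Lemma 6 give (5). The expansion follows from $(1+1/\kappa)^{-\kappa}=e^{-1}(1+1/(2\kappa))+O(\kappa^{-2})$.

We now prove (6). Abandoned choices are charged for, as in analyses of streaming local search [19]. Fix a resource with rule $w\in\mathcal W_C$, and define $c$ and $g$ as in Theorem 2. Let $F(x)=\mathbb E\,g(\mathrm{Bin}(x,3/5))$.

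Let $S_1$, $S_2$ and $O$ be the sets of agents that use the resource in round 1, in round 2 and in $a^{\rm opt}$. Denote their indicators by $p_i$, $q_i$ and $o_i$, and put $z=|O|$. Let $R$ contain each member of $S_1$ independently with probability $3/5$, and define
$$Q_i=\{l\in S_2:l<i\}\cup\{l\in R:l>i\},\qquad m_i=\mathbb E\,\Delta g(|Q_i|).$$
The resource offers
$$u^{1,i}=\tfrac23c+\tfrac{15}{32}\,\Delta F\big(|\{l\in S_1:l<i\}|\big),\qquad u^{2,i}=c+\tfrac34\big(1+\tfrac15p_i\big)m_i.$$
Both offers are determined by $w$ and the record at the relevant step.

*First round.* Concavity of $F$ and (9) give
$$\sum_i\Delta F\big(|\{l\in S_1:l<i\}|\big)(p_i-o_i)\le F(|S_1|)-z\Delta F(|S_1|)\le\tfrac85F(|S_1|)-\tfrac35g(z).\tag{15}$$

*Second round.* Changing the set $R$ into $S_2$ one agent at a time gives
$$g(|S_2|)-F(|S_1|)=\sum_im_i\big(q_i-\tfrac35p_i\big).\tag{16}$$
Every $Q_i$ is contained in $S_2\cup R$, so (7) gives
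$$g(z)\le g(|S_2\cup R|)+\sum_{i\in O}\Delta g(|Q_i|).$$
Adding the members of $R\setminus S_2$ to $S_2$ in decreasing order gives
$$g(|S_2\cup R|)\le g(|S_2|)+\sum_{i\in R\setminus S_2}\Delta g(|Q_i|).$$
The set $Q_i$ is independent of the event $\{i\in R\}$. Taking expectations,
$$g(|S_2|)-g(z)\ge-\sum_im_i\big(o_i+\tfrac35p_i(1-q_i)\big).\tag{17}$$
Adding one third of (17) to (16) yields
$$\begin{aligned}\tfrac43g(|S_2|)-F(|S_1|)-\tfrac13g(z)&\ge\sum_im_i\Big[\big(1+\tfrac15p_i\big)q_i-\tfrac45p_i-\tfrac13o_i\Big]\\&\ge\sum_i\big(1+\tfrac15p_i\big)m_i\big(q_i-\tfrac23p_i-\tfrac13o_i\big).\end{aligned}\tag{18}$$

*Combination.* Take $15/32$ times (15) and $3/4$ times (18), so that the terms in $F(|S_1|)$ cancel. Add the identity
$$c(|S_2|-z)=\sum_i\tfrac23c\,(p_i-o_i)+\sum_ic\big(q_i-\tfrac23p_i-\tfrac13o_i\big).$$
The result is
$$w(|S_2|)-w(z)+\tfrac{15}{32}g(z)\ge\sum_iu^{1,i}(p_i-o_i)+\sum_iu^{2,i}\big(q_i-\tfrac23p_i-\tfrac13o_i\big).$$
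Summed over the resources, the right side is non-negative. This is because agent $i$ weakly prefers $a_i^1$ to $a_i^{\rm opt}$ in the first round, and $a_i^2$ to both $a_i^1$ and $a_i^{\rm opt}$ in the second. Together with (14), this proves (6). ∎

### F. Proof of Theorem 4

Write $\gamma=\gamma(\mathcal W)$. Lemma 4 gives the upper bound for every number of rounds.

For the lower bound, fix $w\in\mathcal W$ and let $F(x)=\mathbb E\,w(\mathrm{Bin}(x,1/\kappa))$. Apply (8) to $\kappa z$ Poisson variables of mean $1/\kappa$. This gives
$$F(\kappa z)\ge\mathbb E\,w(\mathrm{Poi}(z))\ge\gamma\,w(z)\qquad\text{for all }z\in\mathbb N.$$
Let $\bar w$ be the piecewise linear interpolation of $w$. Since $F$ is concave, $F(x)\ge\gamma\,\bar w(x/\kappa)$ for all $x\in\mathbb N$. Comparing slopes shows that
$$\bar w(\xi)=\lambda_\infty\,\xi+\sum_{b\ge1}\lambda_b\min\{\xi,b\},$$
where $\lambda_\infty=\lim_j\Delta w(j)$ and $\lambda_b=\Delta w(b-1)-\Delta w(b)$. These coefficients are non-negative and sum to $w(1)$.

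Apply Lemma 5 to $x\mapsto\min\{x/\kappa,b\}$, obtaining functions $f_t^b\le1/\kappa$ and a constant $\theta_b$. The sum $X$ of the $\kappa$ geometric variables has mean $\kappa b$ and variance $\kappa b(b+1)$. Therefore
$$1-\theta_b=\frac{\mathbb E(\kappa b-X)^+}{\kappa b}=\frac{\mathbb E|X-\kappa b|}{2\kappa b}\le\frac12\sqrt{\frac{b+1}{\kappa b}}\le\frac1{\sqrt{2\kappa}}.$$
Set $f_t=\gamma\big(\lambda_\infty/\kappa+\sum_b\lambda_bf_t^b\big)$, which is a convergent series. Under the uniform lottery, linearity of $\Lambda$ gives
$$w_\pi(y)=F(x_\kappa)\ge\gamma\,\bar w(x_\kappa/\kappa)\ge\Big(1-\frac1{\sqrt{2\kappa}}\Big)\gamma\,w(z)+\Lambda_f.$$
So $(1-1/\sqrt{2\kappa})\gamma$ is feasible in (1). Lemma 1 gives the lower bound on $\mathrm{Eff}^{\rm lot}(\mathcal W;\kappa)$, and Lemma 6 gives the one on $\mathrm{Eff}^{\rm last}(\mathcal W;\kappa+1)$. ∎
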